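\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{A Short Proof of Near-Optimal Regret in Linear MDPs\\ with Aggregate Bandit Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under Aggregate Bandit Feedback (ABF), a reinforcement learning agent is told only the total reward of each episode.
Cassel, Luo, Rosenberg and Sotnikov (2024) proved that their efficient algorithm RE-LSVI has regret $\tilde O(\sqrt{d^5H^7K})$ in linear MDPs with this feedback.
We give a short, self-contained proof of their theorem, for the same algorithm and the same parameters.
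Two volume comparisons, each ending in Markov's inequality, take the place of the self-normalized inequality, the covering number bound, Azuma's inequality and the elliptical potential lemma.
The proof gives a stronger conclusion: the squares of the per-episode regrets sum to $\tilde O(d^5H^7)$.
\end{abstract}

\section{Introduction}

Most of the theory of Reinforcement Learning (RL) assumes that every action is followed by its own reward.
Often only a finished episode can be scored, and the agent must work out which of its actions deserve the credit.
The Aggregate Bandit Feedback (ABF) model of \citet{efroni} isolates this difficulty by revealing the trajectory and its total reward, and nothing else.

\citet{cassel} brought ABF to linear Markov Decision Processes (MDPs).
Their main theorem, which is Theorem~1 of their paper and its sharpest bound for linear MDPs, concerns Randomized Ensemble Least Squares Value Iteration (RE-LSVI).
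It gives regret $\tilde O(\sqrt{d^5H^7K})$ over $K$ episodes of length $H$ in dimension $d$.
The idea of the analysis is simple, but the full proof is a long chain of lemmas.
It rests on the self-normalized inequality of \citet{abbasi}, a covering number bound of \citet{jin}, and a value difference lemma of \citet{shani}.

In this paper we prove the theorem, including its explicit constant, in four short lemmas.
The only concentration result that we quote is Hoeffding's lemma.

The main simplification is in the estimation step.
We treat the regression vector and the parameters of the value function alike, as coordinates of one cube.
On this cube we consider how much better a point fits the data than the truth does.
This function is Lipschitz and its exponential has a small integral, so it cannot be large anywhere.
That observation gives the confidence bounds for both the rewards and the dynamics.

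The second simplification is in the summation over episodes.
The volume of the confidence ellipsoids shrinks, in conditional expectation, at a rate proportional to the expected squared confidence widths.
It also has a deterministic lower bound.
Comparing the two bounds the sum of the \emph{squared} per-episode regrets, with no separate passage from expected to observed widths.

\paragraph{Related Work.}
The closest work is \citet{cassel}, and we know of no other proof of their theorem.
ABF in tabular MDPs has also been studied with adversarial losses \citep{cohen,lancewicki,levy}.
In linear MDPs, \citet{segment} combine Thompson sampling with value iteration for feedback on segments of an episode, with a reward function that does not depend on the step.
\citet{adversarial} allow adversarial losses and obtain expected regret $\tilde O(d^5H^{9/2}\sqrt K)$, using optimistic value iteration and a covering argument inside a larger reduction.

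Our tools have well-known ancestors.
The need for a bound that is uniform over the parameters of the value function was identified by \citet{jin}.
Exponential moments of the excess squared loss were combined with covers by \citet{russo}, and \citet{wang} brought such least squares confidence sets to value iteration.
Integrating an exponential moment against a prior is the standard PAC-Bayesian device \citep[e.g.,][]{zhang}, and it also underlies the method of mixtures in \citet{abbasi}.
\citet{dani} bounded sums of squared regrets in linear bandits by a determinant.
Our version builds a multiplicative Chernoff argument, of the kind used by \citet{dann}, into that determinant.
Finally, optimism through the best of several random draws also appears in \citet{agrawal} and \citet{ishfaq}.

\section{Problem Setup}

\paragraph{Linear MDP.}
We use the model of \citet{cassel}.
The state set $\mathcal X$ and action set $\mathcal A$ are finite, and each episode starts at $x_1$ and lasts $H$ steps.
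The mean rewards and transition probabilities are
\[
r_h(x,a)=\phi(x,a)^\top\theta_h\in[0,1],
\qquad
P_h(x'\mid x,a)=\phi(x,a)^\top\psi_h(x'),
\]
where $\phi(x,a)\in\R^d$ is known and $\theta_h,\psi_h(x')\in\R^d$ are not.
They satisfy $\|\phi(x,a)\|\le1$, $\|\theta_h\|\le\sqrt d$ and $\|\sum_x|\psi_h(x)|\|\le\sqrt d$, with absolute values taken entrywise.
For $V:\mathcal X\to\R$, put $\psi_hV=\sum_x\psi_h(x)V(x)$.
Then $\|\psi_hV\|\le\sqrt d\,\|V\|_\infty$, and $\phi(x,a)^\top\psi_hV$ is the mean of $V$ under $P_h(\cdot\mid x,a)$.

\paragraph{Policy and Value.}
Write $\E^\pi$ for expectation over a trajectory of a Markov policy $\pi$.
Let $\phi^\pi\in\R^{dH}$ stack the $H$ vectors $\E^\pi\phi(x_h,a_h)$, and let $\theta\in\R^{dH}$ stack the $\theta_h$.
The value of $\pi$ is $V^\pi=\langle\phi^\pi,\theta\rangle$.
Fix an optimal policy $\pi^\star$, with value $V^\star$.

\paragraph{Aggregate Feedback and Regret.}
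In episode $k$ the agent plays a policy $\pi^k$.
It sees the trajectory $(x_h^k,a_h^k)_{h\in[H]}$ and the total reward $v^k\in[0,H]$.
As in the original analysis, the mean of $v^k$ given this trajectory and the past is $\sum_hr_h(x_h^k,a_h^k)$.
We set
\[
\Delta_k=V^\star-V^{\pi^k}\in[0,H],
\qquad
\mathrm{Regret}=\sum_{k=1}^K\Delta_k .
\]

\section{Algorithm and Main Result}

\paragraph{Notation.}
Let $\phi_h^k=\phi(x_h^k,a_h^k)$, and let $\phi^k\in\R^{dH}$ stack these vectors.
A subscript $h$ on a vector in $\R^{dH}$ selects its $h$-th block.
We write $\|u\|_A=\sqrt{u^\top Au}$, and $\clip_c$ for the projection of $\R$ onto $[-c,c]$.

\medskip
RE-LSVI (Algorithm~\ref{alg}) runs one ridge regression for the total reward and one for each transition:
\begin{equation}\label{eq:ridge}
\begin{aligned}
\Lambda^k&=HI+\sum_{t<k}\phi^t(\phi^t)^\top,
&\widehat\theta^k&=(\Lambda^k)^{-1}\sum_{t<k}\phi^tv^t,\\
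\Lambda_h^k&=I+\sum_{t<k}\phi_h^t(\phi_h^t)^\top,
&\qquad\widehat\psi_h^kV&=(\Lambda_h^k)^{-1}\sum_{t<k}\phi_h^tV(x_{h+1}^t).
\end{aligned}
\end{equation}
It then plans for $m$ random perturbations of $\widehat\theta^k$ and follows the most promising plan.
For $\delta\in(0,1)$, the parameters of \citet{cassel}, with $m$ rounded to an integer, are
\begin{equation}\label{eq:param}
\begin{gathered}
m=\lceil9\log(5K/\delta)\rceil,\qquad
\beta_r=2H\sqrt{2dH\log(10K/\delta)},\qquad
\beta_\zeta=\sqrt{\tfrac{11}2dH\log(5mK/\delta)},\\
\beta_{r\zeta}=2\beta_\zeta\beta_r/\sqrt H,\qquad
\beta_p=40\beta_\zeta\beta_rd\sqrt{H\log(163KdH/\delta)}.
\end{gathered}
\end{equation}

\begin{algorithm}[ht]
\caption{RE-LSVI \citep{cassel}}\label{alg}
\begin{algorithmic}[1]
\For{$k=1,\dots,K$}
\State For $i\in[m]$, draw a fresh $g^{k,i}\sim\mathcal N(0,I_{dH})$ and set $\widetilde\theta^{k,i}=\widehat\theta^k+\beta_r(\Lambda^k)^{-1/2}g^{k,i}$.
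\State For $i\in[m]$, set $\hat V_{H+1}^{k,i}=0$ and, for $h=H,\dots,1$,
\begin{align*}
w_h^{k,i}&=\widetilde\theta_h^{k,i}+\widehat\psi_h^k\hat V_{h+1}^{k,i},\\
\hat Q_h^{k,i}(x,a)&=\clip_{(H+1-h)\beta_{r\zeta}}\big[\phi(x,a)^\top w_h^{k,i}+\beta_p\|\phi(x,a)\|_{(\Lambda_h^k)^{-1}}\big],\\
\hat V_h^{k,i}(x)&=\max_a\hat Q_h^{k,i}(x,a).
\end{align*}
\State Pick $i_k\in\argmax_i\hat V_1^{k,i}(x_1)$ and play a policy $\pi^k$ that is greedy for $\hat Q^{k,i_k}$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $L=\log\big(1467KdH\log(5K/\delta)/\delta\big)$.
With probability at least $1-\delta$, Algorithm~\ref{alg} with the parameters \eqref{eq:param} satisfies
\[
\sum_{k=1}^K\Delta_k^2\le920^2\,d^5H^7L^4,
\qquad\text{and hence}\qquad
\mathrm{Regret}\le920\sqrt{d^5H^7K}\,L^2 .
\]
\end{theorem}

\paragraph{Discussion.}
\citet{cassel} state their theorem as $O(\sqrt{d^5H^7K\log^6(dHK/\delta)})$ and prove it in the explicit form $1088\sqrt{d^5H^7K}\,L^2$.
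Theorem~\ref{thm:main} implies both.
It also shows that at most $920^2d^5H^7L^4/\epsilon^2$ episodes have $\Delta_k\ge\epsilon$, for all $\epsilon>0$ at once.
We do not treat their second algorithm, which is based on policy optimization.

The table shows what becomes of each part of the original proof.
\begin{center}
\begin{tabular}{p{0.56\textwidth}p{0.36\textwidth}}
\toprule
Original proof & This proof\\
\midrule
Self-normalized inequality, covering number of the value class, reward error lemma, dynamics error lemma & One integral (Lemma~\ref{lem:ridge})\\[3pt]
Value difference lemma, bounded backup lemma, optimism lemma, cost of optimism lemma & One telescoping sum (Lemma~\ref{lem:episode})\\[3pt]
Azuma's inequality, elliptical potential lemma & One supermartingale (Lemma~\ref{lem:volume})\\
\bottomrule
\end{tabular}
\end{center}
We keep three things from \citet{cassel}: the route through optimism, the observation that the loose clipping does not move the exact backup, and the two elementary estimates on the Gaussian draws.
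In particular, Lemma~\ref{lem:episode} is a condensed form of their argument, and the change of method lies in Lemmas~\ref{lem:volume} and~\ref{lem:ridge}.
Uniformity over value functions is still needed, but it now comes from the same integral that gives the concentration.

\section{Analysis}

\paragraph{Overview.}
Define the confidence widths of episode $k$ and their sum of squares by
\[
s_{k,0}=\|\phi^k\|_{(\Lambda^k)^{-1}},\qquad
s_{k,h}=\|\phi_h^k\|_{(\Lambda_h^k)^{-1}}\quad(h\in[H]),\qquad
S_k=\sum_{h=0}^Hs_{k,h}^2 .
\]
All widths lie in $[0,1]$.
Let $\E_k$ be the expectation over the trajectory of episode $k$, given everything up to the choice of $\pi^k$.
We bound $\Delta_k^2$ by a multiple of $\E_kS_k$, and then bound $\sum_k\E_kS_k$.

Put $B=H\beta_{r\zeta}=2\sqrt H\beta_\zeta\beta_r$, so that $|\hat V_h^{k,i}|\le B$ always.
The logarithms in $\beta_r,\beta_\zeta,\beta_p$ are all at most $L$, so \eqref{eq:param} gives
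\begin{equation}\label{eq:beta}
\beta_p=20dB\sqrt{\log(163KdH/\delta)},
\qquad
\beta_p^2\le70400\,d^4H^5L^3 .
\end{equation}

\paragraph{Good event.}
The next lemma, proved in Appendix~\ref{app:good}, lists what we need from the estimates.

\begin{lemma}[Good event]\label{lem:good}
If $K\ge10d^2HL$, then with probability at least $1-4\delta/5$, for all $k\in[K]$, $i\in[m]$ and $h\in[H]$,
\begin{gather}
\|\widetilde\theta^{k,i}-\theta\|_{\Lambda^k}\le B
\quad\text{and}\quad
\|\widetilde\theta_h^{k,i}\|\le\beta_{r\zeta},\label{eq:close}\\
\max_{j\in[m]}\langle\phi^{\pi^\star},\widetilde\theta^{k,j}\rangle\ge V^\star,\label{eq:lucky}\\
\|(\widehat\psi_h^k-\psi_h)\hat V_{h+1}^{k,i}\|_{\Lambda_h^k}\le\beta_p/2.\label{eq:dyn}
\end{gather}
\end{lemma}

\paragraph{Optimism and its cost.}
For a given $k$, these conditions involve only quantities that are fixed under $\E_k$.
The next step is therefore deterministic.

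\begin{lemma}[One episode]\label{lem:episode}
If \eqref{eq:close}--\eqref{eq:dyn} hold in episode $k$, then $\Delta_k^2\le3H\beta_p^2\,\E_kS_k$.
\end{lemma}

\begin{proof}
Fix $i$ and drop the superscripts $k,i$.
Let $T_h(x,a)=\phi(x,a)^\top(\widetilde\theta_h+\psi_h\hat V_{h+1})$ be the exact backup and $b_h(x,a)=\beta_p\|\phi(x,a)\|_{\Lambda_h^{-1}}$ the bonus.
By \eqref{eq:close} and the clipping of $\hat V_{h+1}$, we have $|T_h|\le\beta_{r\zeta}+(H-h)\beta_{r\zeta}$, so the clipping at step $h$ fixes $T_h$.
The quantity that is actually clipped is $T_h+b_h+\phi^\top(\widehat\psi_h-\psi_h)\hat V_{h+1}$.
By \eqref{eq:dyn} and Cauchy--Schwarz, it lies in $[T_h,T_h+\frac32b_h]$.
Clipping is nondecreasing and $1$-Lipschitz, so
\[
0\le\hat Q_h-T_h\le\tfrac32b_h .
\]
For any policy $\pi$ we have $\E^\pi[\phi(x_h,a_h)^\top\psi_h\hat V_{h+1}]=\E^\pi\hat V_{h+1}(x_{h+1})$, and telescoping gives
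\[
\hat V_1(x_1)-\langle\phi^\pi,\widetilde\theta\rangle
=\E^\pi\sum_{h=1}^H\big(\hat V_h(x_h)-T_h(x_h,a_h)\big).
\]
Each summand is nonnegative, because $\hat V_h(x)\ge\hat Q_h(x,a)$.
It is at most $\frac32b_h(x_h,a_h)$ when $\pi$ is greedy for $\hat Q$.
Together with \eqref{eq:lucky} and the choice of $i_k$, these two facts give
\[
V^\star
\le\max_i\langle\phi^{\pi^\star},\widetilde\theta^{k,i}\rangle
\le\hat V_1^{k,i_k}(x_1)
\le\E_k\Big[\langle\phi^k,\widetilde\theta^{k,i_k}\rangle+\tfrac32\beta_p\sum_{h=1}^Hs_{k,h}\Big].
\]
Subtract $V^{\pi^k}=\E_k\langle\phi^k,\theta\rangle$ and use \eqref{eq:close} to get
$\Delta_k\le\E_k[Bs_{k,0}+\frac32\beta_p\sum_{h=1}^Hs_{k,h}]$.
By Jensen and Cauchy--Schwarz, $\Delta_k^2\le(B^2+\frac94H\beta_p^2)\,\E_kS_k$.
Finally, $B\le\beta_p/20$ by \eqref{eq:beta}.
\end{proof}

\paragraph{Shrinking volume.}
The following bound holds for any way of choosing the policies.

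\begin{lemma}[Volume]\label{lem:volume}
With probability at least $1-\delta/5$, we have $\sum_{k=1}^K\E_kS_k\le4dHL$.
\end{lemma}

\begin{proof}
Let
\[
\Psi_k=\Big(\det(\Lambda^k/H)\prod_{h=1}^H\det\Lambda_h^k\Big)^{-1/(H+1)} .
\]
Up to normalization, this is the geometric mean of the squared volumes of the $H+1$ confidence ellipsoids.
We have $\Psi_1=1$.
At $k=K+1$ the matrices have $2dH$ eigenvalues in total, each at most $K+1$, so $\Psi_{K+1}\ge(K+1)^{-2dH/(H+1)}$.

Use the identity $\det(A+zz^\top)=(1+\|z\|_{A^{-1}}^2)\det A$, then AM--GM, then $\frac1{1+t}\le1-\frac t2$ on $[0,1]$:
\[
\frac{\Psi_{k+1}}{\Psi_k}
=\prod_{h=0}^H(1+s_{k,h}^2)^{-1/(H+1)}
\le\frac1{H+1}\sum_{h=0}^H\frac1{1+s_{k,h}^2}
\le1-\frac{S_k}{2(H+1)} .
\]
Hence $\E_k\Psi_{k+1}\le\Psi_k\exp\big(-\frac{\E_kS_k}{2(H+1)}\big)$.
Iterating, $\Psi_{K+1}\exp\big(\sum_k\frac{\E_kS_k}{2(H+1)}\big)$ has mean at most $1$.
By Markov's inequality it is at most $5/\delta$ with probability at least $1-\delta/5$, and then
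\[
\sum_{k=1}^K\E_kS_k\le2(H+1)\log(5/\delta)+4dH\log(K+1)\le4dH\log(10K/\delta)\le4dHL.\qedhere
\]
\end{proof}

\paragraph{Regret bound.}
It remains to combine the three lemmas.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $K<10d^2HL$, the first claim follows from $\Delta_k\le H$.
Otherwise, Lemmas~\ref{lem:good}--\ref{lem:volume} and \eqref{eq:beta} give, with probability at least $1-\delta$,
\[
\sum_{k=1}^K\Delta_k^2\le3H\beta_p^2\cdot4dHL\le844800\,d^5H^7L^4\le920^2\,d^5H^7L^4 .
\]
The second claim follows by Cauchy--Schwarz.
\end{proof}

\appendix

\section{Proof of the good event}\label{app:good}

Both regressions are instances of the next lemma, which is proved in Appendix~\ref{app:tool}.
From here on, Lipschitz constants refer to the $\ell_1$ norm.

\begin{lemma}[Ridge regression]\label{lem:ridge}
Let $n\ge1$, $p\ge0$, $N=n+p$ and $K\ge\max\{3,N\}$.
Let $J\subseteq[-1,1]$ be an interval of length $1$, and let $\mu:[-K,K]^p\to\R^n$ be a fixed map with $\|\mu(\omega)\|^2\le n$.
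Given a filtration $(\mathcal F_t)$, suppose that for every $t$:
\begin{enumerate}
\item the feature $z_t\in\R^n$ is $\mathcal F_t$-measurable and $\|z_t\|\le1$;
\item for each $\omega\in[-K,K]^p$, the label $y_t(\omega)$ is $\mathcal F_{t+1}$-measurable and $\E[y_t(\omega)\mid\mathcal F_t]=z_t^\top\mu(\omega)$;
\item the functions $y_t(\cdot)$ and $z_t^\top\mu(\cdot)$ are $1$-Lipschitz and take values in $J$.
\end{enumerate}
Put $\Sigma_k=I+\sum_{t<k}z_tz_t^\top$ and $\widehat\mu_k(\omega)=\Sigma_k^{-1}\sum_{t<k}z_ty_t(\omega)$.
For any $\gamma\in(0,1)$, with probability at least $1-\gamma$,
\[
\|\widehat\mu_k(\omega)-\mu(\omega)\|_{\Sigma_k}^2\le6N\log(K/\gamma)
\qquad\text{for all }k\in[K]\text{ and }\omega\in[-K,K]^p .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:good}]
We discard four events, each of probability at most $\delta/5$.
The assumption on $K$ ensures that $K\ge\max\{3d^2,\,dH,\,10d\sqrt L\}$.

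\emph{Rewards.}
Apply Lemma~\ref{lem:ridge} with $n=dH$, $p=0$, $J=[0,1]$, $\gamma=\delta/5$ and
\[
z_t=\phi^t/\sqrt H,\qquad y_t=v^t/H,\qquad\mu=\theta/\sqrt H .
\]
Here $\mathcal F_t$ is the agent's history up to and including the trajectory of episode $t$, without $v^t$.
Since $\Lambda^k=H\Sigma_k$ and $\widehat\theta^k=\sqrt H\,\widehat\mu_k$, we obtain for all $k$
\begin{equation}\label{eq:theta}
\|\widehat\theta^k-\theta\|_{\Lambda^k}^2\le6dH^3\log(5K/\delta)\le\beta_r^2 .
\end{equation}

\emph{No draw is too large.}
A standard normal $\xi$ has $\E e^{\xi^2/4}=\sqrt2$.
With $q=5mK/\delta\ge5$, Markov's inequality gives
$\Pr[\|g^{k,i}\|>\beta_\zeta]\le(\sqrt2\,q^{-11/8})^{dH}\le1/q$.
Discard the union of these $mK$ events.
By \eqref{eq:theta}, $\beta_\zeta\ge2$, $\beta_r\ge\sqrt{dH}$ and $\Lambda^k\succeq HI$,
\[
\|\widetilde\theta^{k,i}-\theta\|_{\Lambda^k}\le(1+\beta_\zeta)\beta_r\le B,
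\qquad
\|\widetilde\theta_h^{k,i}\|\le\sqrt d+(1+\beta_\zeta)\beta_r/\sqrt H\le\beta_{r\zeta}.
\]
This is \eqref{eq:close}.

\emph{Some draw is large enough.}
The vector $u=(\Lambda^k)^{-1/2}\phi^{\pi^\star}$ is fixed before the draws of episode $k$, and $\Pr[\xi\ge1]\ge1/9$.
So some $j$ has $\langle u,g^{k,j}\rangle\ge\|u\|$, except with probability at most $(8/9)^m\le\delta/(5K)$.
Discard the union of these $K$ exceptions.
For this $j$, \eqref{eq:theta} gives
$\langle\phi^{\pi^\star},\widetilde\theta^{k,j}-\theta\rangle\ge-\beta_r\|u\|+\beta_r\langle u,g^{k,j}\rangle\ge0$,
which is \eqref{eq:lucky}.

\emph{Dynamics.}
For $h=H$, \eqref{eq:dyn} is trivial, so fix $h<H$.
For a vector $w\in\R^d$ and a matrix $M\in\R^{d\times d}$, write $\omega=(w,M)$ and
\[
f_\omega(x)=\max_a\,\clip_{(H-h)/(2H)}\big[\phi(x,a)^\top w+\|M\phi(x,a)\|\big].
\]
This takes values in $J=[-\frac12,\frac12]$, and it is $1$-Lipschitz in $\omega$ because $\|\phi(x,a)\|\le1$.
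Any average of $f_\omega$ over states has the same two properties.
Apply Lemma~\ref{lem:ridge} with $n=d$, $p=d+d^2$, $\gamma=\delta/(5H)$ and
\[
z_t=\phi_h^t,\qquad y_t(\omega)=f_\omega(x_{h+1}^t),\qquad\mu(\omega)=\psi_hf_\omega,
\]
where $\mathcal F_t$ is the history up to and including $(x_h^t,a_h^t)$.
Discard the union over $h$ of the failure events.
As $N\le3d^2$, for all $k$ and all $\omega\in[-K,K]^p$,
\begin{equation}\label{eq:uniform}
\|(\widehat\psi_h^k-\psi_h)f_\omega\|_{\Lambda_h^k}\le\sqrt{18d^2\log(5HK/\delta)}\le\beta_p/(4B),
\end{equation}
where the last step uses \eqref{eq:beta}.
Now $\hat V_{h+1}^{k,i}=2Bf_\omega$ for
$\omega=\frac1{2B}\big(w_{h+1}^{k,i},\,\beta_p(\Lambda_{h+1}^k)^{-1/2}\big)$.
This $\omega$ lies in the cube.
Indeed, $\|w_{h+1}^{k,i}\|\le\beta_{r\zeta}+(K-1)B\le KB$ by \eqref{eq:close} and \eqref{eq:ridge}, and the matrix entries of $\omega$ are at most $\beta_p/(2B)\le10d\sqrt L\le K$ in absolute value.
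Multiplying \eqref{eq:uniform} by $2B$ gives \eqref{eq:dyn}.
\end{proof}

\section{Technical tools}\label{app:tool}

Hoeffding's lemma \citep{hoeffding} states that a random variable $Y$ with values in an interval of length $1$ satisfies $\E e^{s(Y-\E Y)}\le e^{s^2/8}$ for all $s\in\R$.
We apply it to conditional distributions.

\begin{proof}[Proof of Lemma~\ref{lem:ridge}]
Fix $k$, and define
\[
R(u,\omega)=\sum_{t<k}\big(y_t(\omega)-z_t^\top u\big)^2,
\qquad
G(u,\omega)=R(\mu(\omega),\omega)-R(u,\omega).
\]
Thus $G$ measures how much better $u$ fits the labels than the truth does.
Let $G^*$ be its maximum over the cube $C=[-K,K]^N$.

\emph{The error is at most $G^*+n$.}
Fix $\omega$, and abbreviate $\mu=\mu(\omega)$ and $\widehat\mu=\widehat\mu_k(\omega)$.
Completing the square gives, for every $u$,
\[
R(u,\omega)+\|u\|^2=R(\widehat\mu,\omega)+\|\widehat\mu\|^2+\|u-\widehat\mu\|_{\Sigma_k}^2 .
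\]
Taking $u=0$ shows that $\|\widehat\mu\|^2\le K$, so $(\widehat\mu,\omega)\in C$.
Taking $u=\mu$ then shows that
$\|\widehat\mu-\mu\|_{\Sigma_k}^2\le G(\widehat\mu,\omega)+\|\mu\|^2\le G^*+n$.

\emph{The integral of $e^{2G}$ is small.}
Fix $(u,\omega)\in C$, and put $\eta_t=y_t(\omega)-z_t^\top\mu(\omega)$ and $c_t=z_t^\top(u-\mu(\omega))$.
Then $2G=\sum_{t<k}(4c_t\eta_t-2c_t^2)$.
Since $c_t$ is $\mathcal F_t$-measurable, Hoeffding's lemma gives $\E[e^{4c_t\eta_t-2c_t^2}\mid\mathcal F_t]\le1$.
Hence $\E e^{2G(u,\omega)}\le1$, and by Fubini's theorem
\[
\E\int_Ce^{2G}\le(2K)^N .
\]

\emph{The integral controls the maximum.}
As a function on $C$, $\eta_t$ is $2$-Lipschitz and bounded by $1$.
The residual $y_t(\omega)-z_t^\top u$ is $1$-Lipschitz and bounded by $1+K\sqrt n\le K^2$.
Each term of $G$ is the difference of their squares, so $G$ has Lipschitz constant at most $K(4+2K^2)\le K^4$.
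Take a subcube of $C$ with side $K^{-5}$ that contains a maximizer.
Its $\ell_1$ diameter is $NK^{-5}\le K^{-4}$, so $G\ge G^*-1$ on it, and
\[
\int_Ce^{2G}\ge K^{-5N}e^{2G^*-2}.
\]

The last two displays give $\E e^{2G^*}\le e^2K^{7N}$.
By Markov's inequality, with probability at least $1-\gamma/K$,
\[
G^*+n\le1+\tfrac72N\log K+\tfrac12\log(K/\gamma)+n\le6N\log(K/\gamma),
\]
where we used $\log(K/\gamma)\ge1$.
A union bound over $k\in[K]$ completes the proof.
\end{proof}

\end{document}
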